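# APPROXIMATE BILEVEL PROJECTION BY THRESHOLDING TWICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel projection approximates a vector in $\mathbb{R}^p$ by one with at most $s_1$ nonzeros lying in at most $s_2$ of a given family of disjoint groups. Hegde showed that if $(1+\gamma)s_1$ nonzeros are allowed, the optimal squared error can be matched up to a factor $1+1/\gamma$ and an additive $\varepsilon$ in nearly-linear time. His method combines a Lagrangian relaxation with a binary search. In this paper, we prove this guarantee with neither tool. We keep the $k\ge s_1$ largest entries, and then keep the $s_2$ groups in which those entries have the most energy. A counting argument of a few lines shows that this takes $O(p)$ time and loses a factor of at most $1+s_1/k$, with no additive error. The choice $k=\lfloor(1+\gamma)s_1\rfloor$ gives Hegde's guarantee for all $\gamma,\varepsilon>0$. The same ingredients also verify his original procedure, subject to two small corrections for extreme values of $\varepsilon$.

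## 1. INTRODUCTION

### 1.1. Motivation

In many estimation problems the features come in groups, and a good model uses few features *and* few groups. Hard thresholding methods for such problems repeatedly project a vector onto the set defined by these two constraints.

Either constraint alone is handled by keeping the largest entries or the largest groups. The two together are harder. Xiang, Yang, and Ye [4] compute the exact projection with a dynamic program whose cost, $O(ps_1s_2)$, can be cubic in $p$.

The main theorem of Hegde [1, Theorem 2] is that a bi-criteria approximation is available in nearly-linear time. The route to it has several stages:

- replace the sparsity constraint by a penalty with multiplier $\lambda$;
- prove that the penalized problem can be solved exactly;
- bisect on $\lambda$ to a prescribed precision;
- account for each way in which the search can stop.

This scheme goes back to work of Hegde, Indyk, and Schmidt on tree sparsity [3]. We show that for bilevel sparsity, none of these stages is needed.

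### 1.2. Our contributions

Throughout, the groups are disjoint, and arithmetic operations and comparisons have unit cost.

1. We give a short proof of a stronger form of Hegde's guarantee (Theorem 1 and Corollary 2). It uses a simpler algorithm, which runs in $O(p)$ time, has no precision parameter, and achieves a smaller approximation factor. This is our main result.
2. The statement in [1] names a particular procedure, BILEVELAPPROX, so we also prove it for that procedure (Theorem 3). Here the printed statement needs two corrections. Its strict inequality can be an equality when the optimal error is $0$ and $\varepsilon=\|x\|_2^2$. Its running time needs $\|x\|_\infty^2$ in place of $\|x\|_\infty$ when $\varepsilon>s_1$. Corollary 2 needs neither correction.

Table 1 compares the methods. We treat only the projection problem, and make no claim about the regression algorithm or the experiments in [1].

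**Table 1.** *Projection methods. All use at most $s_2$ groups. $OPT$ is the optimal squared error with $s_1$ nonzeros, and $k\ge s_1$. The $O(p\log p)$ bound assumes that $\|x\|_\infty$ and $1/\varepsilon$ are polynomially bounded in $p$.*

| Method | Reference | Nonzeros | Squared error | Runtime |
|---|---|---|---|---|
| Dynamic program | [4] | $s_1$ | $OPT$ | $O(ps_1s_2)$ |
| Relaxation and bisection | [1] | $(1+\gamma)s_1$ | $(1+1/\gamma)OPT+\varepsilon$ | $O(p\log p)$ |
| Alg. 1 | This paper | $k$ | $(1+s_1/k)OPT$ | $O(p)$ |

### 1.3. Our techniques

Let $T$ index the $k$ largest entries. Every subset of $T$ meets the enlarged sparsity budget, so inside $T$ only the group constraint remains, and we can optimize over it exactly. Compared with an optimal support, we therefore lose at most the energy of its entries outside $T$. These entries are both fewer and smaller than the entries of $T$ that the optimal support discards. This is the whole proof.

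The ingredients have precedents. The comparison of the two sets of entries is essentially Lemma 1 of Jain, Tewari, and Kar [5]; we reprove it in one line. Thresholding entries before groups occurs in hierarchical sparsity [6] and in double sparse regression [7], with different constraints or thresholding rules. Foucart, Gribonval, Jacques, and Rauhut [8, Proposition 12] show that approximate projections for two compatible structures can be composed at a constant-factor loss. Hu, Hu, Yang, and Zhang [9] analyze hard thresholding pursuit for simultaneous entry and group sparsity under a restricted isometry condition.

Accordingly, we do not claim the composition of two thresholding steps as new. Our contribution is to show that this composition, in the right order and with an enlarged first step, gives the entire trade-off of [1]. We have not seen this in the literature.

The proofs of [1] are deferred to a technical report [2], which we have not seen. Our comparisons are with the route laid out in [1] and the method of [3].

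## 2. BACKGROUND

Let $G_1,\dots,G_n$ partition $[p]$; the groups may have different sizes. Fix integers $1\le s_1\le p$ and $1\le s_2\le n$. For a support $\Omega\subseteq[p]$, let $|\Omega|$ be its cardinality and $\mathbb{G}(\Omega)$ the number of groups that it meets. For $u\in\mathbb{R}^p$, write $u(\Omega)=\sum_{i\in\Omega}u_i$.

Given $x\in\mathbb{R}^p$, call $w_i=x_i^2$ the *weight* of index $i$. Keeping only the entries in $\Omega$ incurs the error
$$\mathrm{err}(\Omega)=\|x-x_\Omega\|_2^2=w([p]\setminus\Omega).$$
The projection problem is
$$OPT=\min\{\mathrm{err}(\Omega):\ |\Omega|\le s_1,\ \mathbb{G}(\Omega)\le s_2\}. \tag{1}$$
We fix a minimizer $\Omega^*$. Note that $\mathrm{err}(\Omega)-OPT=w(\Omega^*)-w(\Omega)$ for every $\Omega$.

For $\gamma,\varepsilon>0$, the guarantee in [1, Theorem 2] is a support $\widehat\Omega$ with
$$|\widehat\Omega|\le(1+\gamma)s_1,\qquad \mathbb{G}(\widehat\Omega)\le s_2,\qquad \mathrm{err}(\widehat\Omega)<\Big(1+\frac1\gamma\Big)OPT+\varepsilon, \tag{2}$$
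found in time $O(p\log(\|x\|_\infty s_1/\varepsilon))$. We read logarithms in running times as being at least $1$.

We use one outside result, and only for running times: the $r$ largest of $N$ numbers can be found in $O(N)$ worst-case time and space [10]. Sorting can be used instead, at the cost of a logarithmic factor. Ties are always broken by index.

Finally, we recall ordinary group thresholding. For a vector $u\ge0$, let $\mathrm{TopGroups}(u)$ be the set of indices $i$ with $u_i>0$ that lie in the $s_2$ groups with the largest totals $u(G_j)$. This set meets at most $s_2$ groups and is computed in $O(p)$ time. Since $\Omega^*$ is contained in the union of some $s_2$ groups,
$$u(\mathrm{TopGroups}(u))\ \ge\ u(\Omega^*). \tag{3}$$

## 3. APPROXIMATE BILEVEL PROJECTION

Our method is given as Alg. 1.

**Algorithm 1** Thresholding twice

```
function TWOTHRESHOLDS(x, k, s₂)
    T ← indices of the min(k, p) largest weights wᵢ = xᵢ²
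    uᵢ ← wᵢ for i ∈ T, and uᵢ ← 0 otherwise
    return TopGroups(u)
```

**Theorem 1.** *Let $x\in\mathbb{R}^p$, and let $k\ge s_1$ be an integer. Then Alg. 1 uses $O(p)$ time and space, and returns a support $\widehat\Omega$ with $|\widehat\Omega|\le k$, $\mathbb{G}(\widehat\Omega)\le s_2$, and*
$$\mathrm{err}(\widehat\Omega)\le\Big(1+\frac{s_1}{k}\Big)OPT .$$

*Proof.* The algorithm performs two selections and a summation, and its output is a subset of $T$ meeting at most $s_2$ groups. It remains to bound the error.

By (3), we have $w(\widehat\Omega)=u(\widehat\Omega)\ge u(\Omega^*)=w(\Omega^*\cap T)$. Hence
$$\mathrm{err}(\widehat\Omega)-OPT\ \le\ w(\Omega^*\setminus T).$$
If $k\ge p$, the right side is zero. Otherwise, let $\tau$ be the smallest weight in $T$, and let $m=|\Omega^*\cap T|$. The set $\Omega^*\setminus T$ has at most $s_1-m$ elements, each of weight at most $\tau$. The set $T\setminus\Omega^*$ has $k-m$ elements, each of weight at least $\tau$. Since $s_1\le k$,
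$$w(\Omega^*\setminus T)\ \le\ (s_1-m)\,\tau\ \le\ \frac{s_1}{k}(k-m)\,\tau\ \le\ \frac{s_1}{k}\,w(T\setminus\Omega^*)\ \le\ \frac{s_1}{k}\,OPT. \qquad\blacksquare$$

Hegde's guarantee is a special case.

**Corollary 2.** *Let $x\in\mathbb{R}^p$ and $\gamma>0$. With $k=\lfloor(1+\gamma)s_1\rfloor$, Alg. 1 returns in $O(p)$ time a support that satisfies (2) for every $\varepsilon>0$.*

*Proof.* We have $k=s_1+\lfloor\gamma s_1\rfloor$, so $k\ge s_1$ and $k>\gamma s_1$. Apply Theorem 1. ∎

Theorem 1 also covers $k=s_1$. There it gives a 2-approximation that respects both constraints of (1) exactly, whereas the factor in (2) diverges as $\gamma\to0$.

## 4. PROJECTION BY BINARY SEARCH

Section 3 completes the proof of the guarantee. We now verify the specific procedure of [1], which is restated as Alg. 2. For $\lambda\ge0$, put
$$\Omega_\lambda=\mathrm{TopGroups}(u),\qquad\text{where } u_i=\max(w_i-\lambda,0).$$
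This is exactly the output of the subroutine KEEPHEAVY$(x,s_2,\lambda)$ in [1].

**Algorithm 2** Hegde's procedure [1]

```
function BILEVELAPPROX(x, s₁, s₂, γ, ε)
    λ_l ← maxᵢ wᵢ,   λ_r ← 0
    while λ_l − λ_r > ε/s₁ do
        λ ← (λ_l + λ_r)/2
        if s₁ ≤ |Ω_λ| ≤ (1+γ)s₁ then return Ω_λ
        if |Ω_λ| < s₁ then λ_l ← λ else λ_r ← λ
    return Ω_λ for λ = λ_l
```

Any analysis of Alg. 2 must follow its search, and our outline here is that of [3]. The savings are modest: (3) takes the place of an optimality theorem for the relaxation, and $\lambda_r$ is bounded by counting discarded entries, as in Section 3.

**Theorem 3.** *Let $x\in\mathbb{R}^p$ and $\gamma,\varepsilon>0$. Then Alg. 2 runs in time $O(p\log(\|x\|_\infty^2s_1/\varepsilon))$ and its output satisfies (2), except that the last inequality may be an equality when $OPT=0$ and $\varepsilon=\|x\|_2^2$.*

*Proof.* Each pass costs $O(p)$ and halves $\lambda_l-\lambda_r$, which gives the running time. Every $\Omega_\lambda$ meets at most $s_2$ groups.

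We have $u_i\ge w_i-\lambda$ for all $i$, with equality on $\Omega_\lambda$. So (3) gives $w(\Omega_\lambda)-\lambda|\Omega_\lambda|\ge w(\Omega^*)-\lambda s_1$, that is,
$$\mathrm{err}(\Omega_\lambda)-OPT\ \le\ \lambda\,(s_1-|\Omega_\lambda|). \tag{4}$$
A support returned inside the loop therefore has error at most $OPT$, and satisfies (2).

Otherwise the output is $\widehat\Omega=\Omega_{\lambda_l}$. This set has fewer than $s_1$ elements, since it is empty initially and each update of $\lambda_l$ preserves the bound. Either $\lambda_r=0$, or more than $(1+\gamma)s_1$ weights exceed $\lambda_r$, in which case $\Omega^*$ discards more than $\gamma s_1$ of them. In both cases $\gamma s_1\lambda_r\le OPT$, strictly if $OPT>0$. By (4) and the stopping rule,
$$\mathrm{err}(\widehat\Omega)-OPT\ \le\ \lambda_l(s_1-|\widehat\Omega|)\ \le\ \lambda_ls_1\ \le\ \lambda_rs_1+\varepsilon\ \le\ \frac{OPT}{\gamma}+\varepsilon .$$
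Equality throughout forces $OPT=0$ and $\widehat\Omega=\emptyset$, and then $\varepsilon=\mathrm{err}(\emptyset)=\|x\|_2^2$. ∎

If $\varepsilon\le s_1$, then $\|x\|_\infty^2s_1/\varepsilon\le(\|x\|_\infty s_1/\varepsilon)^2$, so the running time is the one printed in [1]. It is $O(p\log p)$ when $\|x\|_\infty$ and $1/\varepsilon$ are polynomially bounded in $p$.

Both corrections are necessary, as two inputs with a single group show.

- For $x=(1)$ and $s_1=\varepsilon=1$, Alg. 2 returns the empty set. Its error is exactly $\varepsilon$, while $OPT=0$.
- For $x=(M,0)$, $s_1=2$, and $\varepsilon=M$ with $M$ large, Alg. 2 makes about $\log_2M$ passes, although $\|x\|_\infty s_1/\varepsilon=2$.

## 5. WORST-CASE EXAMPLES

We close with three examples, none of which is needed for the proofs. In each, $s_2=1$, and groups may be padded with zeros to equal size.

*The factor in Theorem 1 is nearly attained.* Put $k$ entries of weight $1+\delta$ in $k$ different groups, and $s_1$ entries of weight $1$ in one further group. Alg. 1 keeps a single entry and has error $(k-1)(1+\delta)+s_1$, while $OPT\le k(1+\delta)$. As $\delta\downarrow0$, the resulting lower bound on the ratio tends to $1+(s_1-1)/k$.

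*The better factor is not available to Alg. 2.* Take one group containing $\lfloor(1+\gamma)s_1\rfloor+1$ entries of weight $1$. Every trial support is too large, so Alg. 2 returns the empty set. The ratio is $1+s_1/(\lfloor\gamma s_1\rfloor+1)$, which tends to $1+1/\gamma$ as $s_1\to\infty$. With the same sparsity budget, the factor in Theorem 1 tends to $1+1/(1+\gamma)$.

*The order of the two steps matters.* Let $s_1=1$. Take one group with a single entry of weight $1$, and another with $N$ entries of weight $(1+\delta)/N$. Choosing the group first selects the second group, and keeping $k$ of its entries leaves error $1+(1+\delta)(1-k/N)$. For large $N$ we have $OPT=1+\delta$. So for any fixed $k$, the ratio approaches $2$ as $N\to\infty$ and $\delta\downarrow0$, and the reversed order cannot give (2) when $\gamma>1$ and $\varepsilon$ is small.

## 6. REFERENCES

[1] C. Hegde, "Bilevel feature selection in nearly-linear time," conference version, 2016.

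[2] C. Hegde, "Bilevel feature selection in nearly-linear time," Tech. Rep., Iowa State University, 2016.

[3] C. Hegde, P. Indyk, and L. Schmidt, "A fast approximation algorithm for tree-sparse recovery," in *Proc. IEEE Int. Symp. Inform. Theory (ISIT)*, 2014.

[4] S. Xiang, T. Yang, and J. Ye, "Simultaneous feature and feature group selection through hard thresholding," in *Proc. KDD*, 2014, pp. 532–541.

[5] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. Adv. Neur. Inf. Proc. Sys.*, 2014, pp. 685–693.

[6] J. Eisert, A. Flinth, B. Groß, I. Roth, and G. Wunder, "Hierarchical compressed sensing," arXiv:2104.02721, 2021.

[7] Z. Li, Y. Zhang, and J. Yin, "Minimax rates for high-dimensional double sparse structure over $\ell_u(\ell_q)$-balls," arXiv:2207.11888, 2022.

[8] S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut, "Jointly low-rank and bisparse recovery: Questions and partial answers," arXiv:1902.04731, 2019.

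[9] X. Hu, Y. Hu, X. Yang, and K. Zhang, "Constrained mix sparse optimization via hard thresholding pursuit," *J. Sci. Comput.*, 2024.

[10] M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan, "Time bounds for selection," *J. Comput. Syst. Sci.*, vol. 7, no. 4, pp. 448–461, 1973.
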